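# One Data Point or Exponentially Many: The Sharp Rate Separation under the Score-Matching Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the manifold hypothesis, a score that is too inaccurate to determine the data density may still determine the **uniform distribution** on the data manifold. Li, Shen, Hsieh and He (2025) showed this for errors in the supremum norm. They left open the case of the $L^2$ error, which is what score matching controls. We find the exact threshold. Suppose the manifold has dimension $n$ and $k$ bounded derivatives, and the $L^2$ score error at noise level $\sigma$ is at most of order $\sigma^{-\beta}$. Then (i) for $\beta<1-\frac1{2k}$, **one data point and polynomial time** suffice to generate fresh uniform samples; (ii) for $\beta\ge 1-\frac1{2k}$, every algorithm needs **more than $2^{n-1}$ data points**; and (iii) recovering the density needs more than $2^{n-1}$ data points for every $\beta\ge0$. The running time is polynomial in both dimensions, the inverse accuracy, the inverse spectral gap and the bounds on the density. For $L^p$ errors the threshold is $1-\frac1{pk}$. Tempering the score can fail even when the $L^p$ error is superpolynomially small, so we introduce a new sampler, which traces smooth curves through a self-corrected denoiser. We derive consequences for the sample complexity of denoising score matching and for Bayesian inverse problems.

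## 1 Introduction

Score-based models estimate $s^*(\cdot,\sigma)=\nabla\log p_\sigma$, where $p_\sigma$ is the density of

$$\mu_\sigma=\operatorname{law}(X+\sigma Z),\qquad X\sim\mu,\quad Z\sim\mathcal N(0,I_d).$$

When the data distribution $\mu$ lives on an $n$-dimensional manifold $\mathcal M$, the score describes both the position of $\mathcal M$ and the density on it.

Li et al. (2025) found a *rate separation* between these two kinds of information. An error of order one can erase the density. Yet with errors of order $\sigma^{-\beta}$, for any $\beta<2$, their Tempered Score (TS) Langevin dynamics has a stationary law that tends to the uniform distribution on $\mathcal M$. They proposed this *geometric learning* task as a more attainable goal for generative models.

Their hypothesis bounds the error at every point of a fixed neighborhood of $\mathcal M$. Training provides no such bound. It controls an average over $\mu_\sigma$, and $\mu_\sigma$ occupies only a thin tube inside that neighborhood. Their conclusion also concerns a limit of stationary laws, and for non-gradient scores it assumes a WKB form. They list $L^2$ errors, discretization and sample complexity as open directions. Together these raise one question:

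> How large can the score-matching error be before geometric learning suffers the curse of dimensionality?

The answer is a **sharp threshold that depends on the smoothness of the manifold** (Theorem 3.1). For $L^p$ errors and $k$ bounded derivatives, the critical error is $\sigma^{-\beta_*}$, where

$$\beta_*=1-\frac1{pk}.$$

For $L^2$ errors and the $C^4$ manifolds of Li et al., this is $\sigma^{-7/8}$. Our results fall into three groups.

- **Lower bounds.** Error $\sigma^{-\beta_*}$ at all noise levels forces exponentially many samples for geometric learning, even with unlimited computation (Theorem 4.3). For the density, bounded error already does so (Theorem 4.2).
- **A matching algorithm.** Below the threshold, a discrete-time sampler generates uniform samples in polynomial time from one data point and one noise level (Theorem 5.1). The score estimate need not be a gradient, or even continuous.
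- **Consequences.** Denoising score matching learns the geometry from polynomially many samples whenever a model class of polynomial log-cardinality can represent the projection onto $\mathcal M$ (Corollary 6.1). The sampler also handles posteriors under the uniform prior (Corollary 6.2).

### 1.1 Related Work

**Geometry from inaccurate scores.** The closest work is Li et al. (2025), from which we take the problem. Kharitenko et al. (2025) optimize over $\mathcal M$ under uniform bounds on a learned denoiser and its Jacobian. Shen et al. (2026) obtain coverage of $\mathcal M$ from coarse scores in a structured class, at a resolution whose exponent in the sample size decays like $1/n$. Alieva et al. (2026) prove support recovery for reverse diffusions under a relative score error bound. De Santi et al. (2025) approach the uniform distribution by fine-tuning. We know of no earlier threshold for uniform sampling under an averaged score error.

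**Sampling with $L^2$ errors.** Diffusion samplers recover $\mu$ when the error, integrated over noise levels, is small (Chen et al., 2023). That integral can be large in our setting. Langevin dynamics can fail under tiny $L^2$ errors (Cao et al., 2026), and initializing at fresh data helps (Koehler and Vuong, 2024). Like Lee et al. (2022), we bound the probability of meeting a set where the score is bad. The insensitivity of scores to separated mixture components is well known (Wenliang and Kanagawa, 2020). Our lower bound quantifies it for tangent components and combines it with the method of Assouad (1983).

**Manifold estimation and exploration.** Estimating a manifold or its volume measure from samples alone has a cost exponential in $n$ (Aamari and Levrard, 2019; Divol, 2022). Aamari and Knop (2020) explore a manifold from a seed point using projection and tangent routines. Their routines are accurate everywhere, and the number of calls is exponential in $n$.

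**Tools.** Our ideal chain is a variant of the manifold walk of Zappa et al. (2018) and uses their observation that the projection Jacobian is symmetric. We bound its spectral gap by kernel smoothing, as in Burago et al. (2014). We also use predictor–corrector continuation (Allgower and Georg, 1990), self-correction of linear maps (Blum et al., 1993), and the majority rule of Nemirovski and Yudin (1983).

## 2 Preliminaries and Notation

Fix an integer $k\ge2$ and an exponent $p\in[1,\infty)$. Constants $c,C>0$ depend only on $k$ and $p$. Let $\mathcal M\subset\mathbb R^d$ be a compact connected submanifold without boundary, of dimension $1\le n<d$. We write $P_x$ for the orthogonal projector onto $T_x\mathcal M$, and $\nu=\mathrm{vol}/\mathrm{vol}(\mathcal M)$ for the uniform distribution.

**Assumption 2.1 (Manifold).** For each $x\in\mathcal M$ there is a $C^{k-1,1}$ map $\varphi_x$ from the open unit ball of $T_x\mathcal M$ to $(T_x\mathcal M)^\perp$ with

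$$\varphi_x(0)=0,\qquad \nabla\varphi_x(0)=0,\qquad \|\nabla^j\varphi_x\|\le1\quad(2\le j\le k).$$

The image of $\Phi_x(u)=x+u+\varphi_x(u)$ lies in $\mathcal M$ and contains every point of $\mathcal M$ at distance less than $1$ from $x$. Moreover, for some $\lambda\in(0,1]$ and all Lipschitz $g$,

$$\lambda\operatorname{Var}_\nu(g)\le\int|\nabla_{\mathcal M}g|^2\,d\nu .$$

Derivatives are measured in operator norm, and those of order $k$ are bounded almost everywhere.

**Assumption 2.2 (Density).** For some $L\ge1$, the density $f=d\mu/d\nu$ satisfies $1/L\le f\le L$ and $|\log f(x)-\log f(y)|\le L|x-y|$.

After a dilation, every compact connected $C^k$ manifold without boundary, carrying a positive $C^1$ density, satisfies both assumptions for some $\lambda$ and $L$.

### 2.1 Scores, Denoisers and Their Errors

A score estimate is any measurable field $s(\cdot,\sigma)$. We omit $\sigma$ when it is fixed. The error of $s$ is

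$$E_p(\sigma)=\|s(\cdot,\sigma)-s^*(\cdot,\sigma)\|_{L^p(\mu_\sigma)}.$$

Thus $E_2(\sigma)^2$ is the excess denoising score matching loss. The associated denoiser is $D(y)=y+\sigma^2s(y)$. By Tweedie's formula, the exact denoiser is $D^*(y)=\mathbb E[X\mid X+\sigma Z=y]$.

### 2.2 Learners and Their Accuracy

A learner receives the parameters of the problem, access to $s$, and $N$ independent samples from $\mu$. The field $s$ is fixed before these samples are drawn. We write $\hat\nu$ (or $\hat\mu$) for the law of the learner's output **conditional on its samples**. Returning a stored sample is therefore not a solution.

We compare laws by total variation at resolution $t$:

$$\Delta_t(P,Q)=\inf\{\mathbb P(|U-V|>t):U\sim P,\ V\sim Q\}.$$

In particular, $\Delta_\delta\le\delta$ implies that the Lévy–Prokhorov distance is at most $\delta$.

## 3 Central Insight: Geometry Is Lost When the Manifold Can Fork

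**Theorem 3.1 (Sharp rate separation).** Fix $k$, $p$ and $\beta\in\mathbb R$. Consider all instances that satisfy Assumptions 2.1 and 2.2 and

$$E_p(\sigma)\le A\sigma^{-\beta}\qquad\text{for all }\sigma\in(0,1].$$

1. **Geometry below the threshold.** If $\beta<\beta_*$, then one sample and time polynomial in $d,L,1/\lambda,A,1/\delta$ suffice to achieve $\mathbb E\Delta_\delta(\hat\nu,\nu)\le\delta$.
2. **Geometry at or above the threshold.** If $\beta\ge\beta_*$, then guaranteeing $\mathbb E\Delta_1(\hat\nu,\nu)\le1/5$ requires more than $2^{n-1}$ samples. This holds already for $A=L=1$, $d=2n+1$ and $1/\lambda\le\mathrm{poly}(n)$.
3. **Density.** If $\beta\ge0$, then guaranteeing $\mathbb E\Delta_1(\hat\mu,\mu)\le c$ requires more than $2^{n-1}$ samples. This holds already for a known manifold, with $A=1$, $L=2$, $d=2n$ and $1/\lambda\le\mathrm{poly}(n)$.

Neither lower bound restricts computation or the number of score evaluations.

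To see where the exponent comes from, consider the two curves $t\mapsto(t,\pm\max(t,0)^k)$. Each has $k$ bounded derivatives. After they separate, they stay within $\sigma$ of each other for a length of order $\sigma^{1/k}$. The score of their mixture differs from the score of either curve by about $1/\sigma$ on that stretch, and by very little elsewhere along the curve. So one field serves both curves with $L^p$ error of order

$$\sigma^{-1}\bigl(\sigma^{1/k}\bigr)^{1/p}=\sigma^{-\beta_*}.$$

Only data can tell which branch is real. In dimension $n$ there is room for $2^n$ independent forks.

The same length governs the algorithm. A denoiser can be trusted only at probes centered within about $\sigma$ of the manifold. Extrapolating a smooth curve from $k$ earlier points stays that close for a step of length $\sigma^{1/k}$. A curve of unit length can therefore be followed by probing $\sigma^{-1/k}$ locations. If the unreliable locations have mass $o(\sigma^{1/k})$, the probes along a random curve are likely to miss all of them.

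It matters that the curves are smooth. A random walk with the same step length would need $\sigma^{-2/k}$ probes to travel as far.

## 4 Limits of Learning under Averaged Score Errors

We first show that the existing method does not extend to averaged errors. TS Langevin is the dynamics $dX_t=\sigma^\alpha s(X_t,\sigma)\,dt+\sqrt2\,dW_t$, with $0<\alpha<2$.

**Proposition 4.1 (Tempering fails).** Fix $\alpha\in(0,2)$, any $\mu$ on $\mathcal M$, and a solid ball $B\subset\mathbb R^d$ containing $\mathcal M$ in its interior. There are smooth gradient fields $s(\cdot,\sigma)$ such that, as $\sigma\to0$:

- $E_p(\sigma)=o(\sigma^j)$ for every $j$ and every finite $p$;
- the stationary law of TS Langevin converges in total variation to the uniform distribution on $B$.

The next two results apply to every learner.

**Theorem 4.2 (Bounded error hides the density).** Let $n\ge1$ and $A\in(0,1]$. There are a manifold in $\mathbb R^{2n}$, a finite family of distributions $\mu_\xi$ on it, and a single field $s$ with the following properties. Assumptions 2.1 and 2.2 hold with $L=2$ and $1/\lambda\le Cn^4/A^2$. For every $\xi$ and every $\sigma>0$, $E_p(\sigma)\le A$. Every learner with $N\le2^{n-1}$ samples satisfies

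$$\max_\xi\mathbb E\Delta_1(\hat\mu,\mu_\xi)>c .$$

**Theorem 4.3 (Critical error hides the geometry).** Let $n\ge1$ and $A\in(0,1]$. There are a finite family of manifolds $\mathcal M_\xi\subset\mathbb R^{2n+1}$, each carrying its uniform distribution $\mu=\nu_\xi$, and a single field $s$ with the following properties. Assumption 2.1 holds with $1/\lambda\le C(n/A)^{2pk+2}$. For every $\xi$ and every $\sigma>0$, $E_p(\sigma)\le A\sigma^{-\beta_*}$. Every learner with $N$ samples satisfies

$$\max_\xi\mathbb E\Delta_1(\hat\nu,\nu_\xi)\ge0.45\,(1-2^{-n})^N .$$

In both theorems, $s$ is the exact score of one probability measure at all noise levels. Requiring the estimate to be a gradient, or to be consistent across noise levels, would therefore not help. The proofs are in Appendix B.5.

## 5 Geometric Learning up to the Threshold: The Tracing Walk

Fix a noise level $\sigma$ and an accuracy $\delta\in(0,1)$. For a small constant $c_1$ and then a large constant $C_1$, set

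$$r=\frac{c_1}{n},\qquad T=\Bigl\lceil\frac{C_1n^4d}{\lambda}\log\frac{2n}{\lambda\delta}\Bigr\rceil,\qquad \zeta=\frac{\delta}{64\,n\sqrt d\,T},\qquad m=\lceil24\log(1/\sigma)\rceil .$$

**The corrected denoiser.** To compute $\widehat D(y)$, draw fresh standard Gaussians $Z_1,\dots,Z_m$ and form the points

$$\tfrac12\bigl(D(y+\sigma Z_i)+D(y-\sigma Z_i)\bigr),\qquad i=1,\dots,m.$$

Return the first of them that has more than $m/2$ of the points within distance $2\zeta\sigma/3$. If there is none, return $y$.

**Tracing a curve.** The inputs are a point $\hat x$, an orthogonal projector $\Pi$ of rank $n$, and a vector $v\in\operatorname{im}\Pi$. The aim is to follow the curve in $\mathcal M$ that lies above the segment $\hat x+tv$, $0\le t\le1$.

Let $h_0$ and $h$ be the largest integer powers of two not exceeding $\sigma/r$ and $\sigma^{1/k}$, respectively. Initialize $y(t)=\hat x+tv$ at $t=0,h_0,\dots,(k-1)h_0$. An update at time $t$ with spacing $g$ is

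$$\tilde y(t)=\sum_{i=1}^k(-1)^{i+1}\binom ki\,y(t-ig),\qquad y(t)=\hat x+tv+(I-\Pi)\bigl(\widehat D(\tilde y(t))-\hat x\bigr).\tag{1}$$

For $g=h_0,2h_0,\dots,h/2$, update at $t=kg,(k+1)g,\dots,(2k-2)g$. Each stage supplies the $k$ starting values for the next spacing. Finally, with $g=h$, update at $t=kh,(k+1)h,\dots,1$.

**The walk.** Start at $\hat x=X_0\sim\mu$. Repeat the following steps $T$ times, and then output $\hat x$.

1. With probability $1/2$, skip this iteration.
2. Form the matrix $W$ with columns $\frac2\sigma\bigl(\widehat D(\hat x+\frac\sigma2e_i)-\widehat D(\hat x)\bigr)$, $i=1,\dots,d$. Let $\Pi$ project onto its top $n$ left singular vectors.
3. Draw $v$ uniformly from the ball of radius $r$ in $\operatorname{im}\Pi$, and trace the curve.
4. If $|y(1)-\hat x|\le r-\sigma$, replace $\hat x$ by $y(1)$.

**Theorem 5.1.** Suppose Assumptions 2.1 and 2.2 hold and

$$\sigma\le c\min\{\zeta^2,(d+L)^{-10}\}.\tag{2}$$

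Let $s$ be any measurable field, and put $q=\mu_\sigma\bigl(|s-s^*|>\zeta/(6\sigma)\bigr)$. The tracing walk makes at most $CT(d+\sigma^{-1/k})\log(1/\sigma)$ score evaluations and satisfies

$$\mathbb E\,\Delta_\sigma(\hat\nu,\nu)\ \le\ \delta+CL^2T\,\frac{q}{\sigma^{1/k}}\ \le\ \delta+CL^2T\Bigl(\frac{6\,\sigma^{\beta_*}E_p(\sigma)}{\zeta}\Bigr)^{p}.\tag{3}$$

The remaining work is a polynomial amount of standard linear algebra, which we count in exact real arithmetic.

The first bound in (3) allows errors of order $1/\sigma$ everywhere, with a small enough coefficient. It also allows arbitrary errors on a set of mass $o(\sigma^{1/k})$. Since $\hat\nu$ is conditional on $X_0$, repeated runs from the same data point give nearly independent uniform samples.

**Remark 5.2 (The setting of Li et al.).** Fix a compact connected $C^4$ manifold with a positive $C^1$ density, and suppose $E_2(\sigma)=o(\sigma^{-7/8})$. Then (3) gives $\limsup_{\sigma\to0}\mathbb E\Delta_\sigma(\hat\nu,\nu)\le\delta$ for every choice of $\delta$. No exponent larger than $7/8$ has this property for any learner with a fixed number of samples (Remark B.6).

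## 6 Consequences for Training and Bayesian Inverse Problems

**Sample complexity.** Let $\mathrm P_{\mathcal M}$ be a measurable nearest-point map onto $\mathcal M$. Say that a field $s_0$ *represents the geometry* at level $\sigma$ if

$$\mathbb E\,|Y+\sigma^2s_0(Y)-\mathrm P_{\mathcal M}(Y)|^2\le\sigma^3\qquad\text{for }Y\sim\nu*\mathcal N(0,\sigma^2I).$$

This condition does not involve the data density.

**Corollary 6.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $\sigma$ satisfy (2) and $\sigma\le c(\delta\zeta^2/(L^3T))^2$. Let $\mathcal F$ be a finite class of fields with $\sigma|s|\le S$ everywhere, where $S\ge\sqrt d$, and suppose some member of $\mathcal F$ represents the geometry. Let $\hat s$ minimize the denoising score matching loss $\sum_{i\le N}|\sigma s(X_i+\sigma Z_i)+Z_i|^2$ over $\mathcal F$. If

$$N\ge S^4\sigma^{-2}\log(2|\mathcal F|),$$

then the tracing walk, run with $\hat s$ and one further data point, satisfies $\mathbb E\Delta_\sigma(\hat\nu,\nu)\le2\delta$.

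The model class may therefore be entirely unable to express the density. By Theorem 4.2, learning that density can take exponentially many samples.

**Uniform priors.** Let $\Lambda:\mathbb R^d\to[0,1]$ be a $G$-Lipschitz likelihood with evidence $\mathcal Z=\int\Lambda\,d\nu>0$. The posterior under the uniform prior is $\pi=\Lambda\nu/\mathcal Z$.

**Corollary 6.2.** Run the tracing walk $K$ times from the same data point. Accept each output $y$ with probability $\Lambda(y)$, and return the first accepted output, or an arbitrary point if there is none. The resulting conditional law $\hat\pi$ satisfies

$$\mathbb E\Delta_\sigma(\hat\pi,\pi)\le e^{-K\mathcal Z}+K\bigl(\mathbb E\Delta_\sigma(\hat\nu,\nu)+G\sigma\bigr).$$

For $\beta<\beta_*$, posterior sampling thus takes time polynomial in $G$, $1/\mathcal Z$ and the parameters of Theorem 3.1.

## 7 Conclusion

The separation between geometry and density holds under the score-matching loss, with an exponent set by the smoothness of the manifold. For $0\le\beta<1-\frac1{2k}$, uniform sampling takes one data point and polynomial time, while density recovery takes exponentially many data points. From $\beta=1-\frac1{2k}$ onward, both tasks take exponentially many. As $p\to\infty$ the threshold tends to $1$, so the exponent $2$ of Li et al. is specific to the supremum norm.

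**Limitations and future work.** (a) Our polynomials have high degree, and we report no experiments. (b) The guarantee is polynomial in the dimension only when $L$ and $1/\lambda$ are. (c) The starting point must be independent of the score estimate. (d) We do not analyze the standard reverse diffusion sampler below the threshold.

## A Additional Notation and Preliminaries

We write $B(x,t)$ for a closed Euclidean ball, $\mathcal M(x,t)=\mathcal M\cap B(x,t)$, and $V_t$ for the volume of a ball of radius $t$ in $\mathbb R^n$. For orthogonal projectors $P,Q$ of equal rank, $\|P-Q\|=\|(I-P)Q\|\le1$ is the sine of the largest principal angle between their images.

**Lemma A.1.** Under Assumption 2.1, the following hold for $x,y\in\mathcal M$ and $0<t\le1/(2n)$.

1. $|(I-P_x)(y-x)|\le|y-x|^2$ and $\|P_x-P_y\|\le|y-x|$.
2. $V_t/2\le\mathrm{vol}\,\mathcal M(x,t)\le2V_t$.
3. $\mathrm{vol}\,\mathcal M(z,R)\le2(3R/t)^dV_t$ for all $z\in\mathbb R^d$ and $R\ge t$.

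*Proof.* We have $\|\nabla\varphi_x(u)\|\le|u|$ and $|\varphi_x(u)|\le|u|^2/2$. This gives the first claim when $|y-x|<1$. Otherwise that claim is trivial.

The set $\Phi_x^{-1}(\mathcal M(x,t))$ lies between the balls of radii $t(1+t^2)^{-1/2}$ and $t$. On it, the Jacobian of $\Phi_x$ lies between $1$ and $(1+t^2)^{n/2}\le2$. This gives the second claim.

For the third, cover $\mathcal M(z,R)$ by the balls of radius $t$ around a maximal $t$-separated subset. That subset has at most $(3R/t)^d$ points. ∎

We use the following standard form of the inverse function theorem.

**Lemma A.2.** Let $G$ be a $C^{k-1,1}$ map between $n$-dimensional Euclidean spaces, defined for $|u|<\varrho$, with $G(0)=0$. Suppose $\|\nabla G-O\|\le1/5$ for a linear isometry $O$, and $\|\nabla^jG\|\le b\le1$ for $2\le j\le k$. Then $|G(u)-G(u')|\ge\frac45|u-u'|$, the image of $G$ contains the open ball of radius $4\varrho/5$, and $\|\nabla^jG^{-1}\|\le Cb$ for $2\le j\le k$.

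*Proof.* The first two claims follow because $u\mapsto u-O^{-1}G(u)$ is a $1/5$-contraction. For the last, differentiate $\nabla G^{-1}=(\nabla G\circ G^{-1})^{-1}$ repeatedly. The number of terms depends only on $j$. Each term is a product of bounded factors, at least one of which is a derivative of $G$ of order two or more. ∎

## B Proofs of Main Theorems

Sections B.1–B.4 prove Theorem 5.1 and use its hypotheses throughout. We choose the constants in the order $c_1$, $C_1$, $c$. Put $\eta=8\sqrt d\,\zeta=\delta/(8nT)$. We may then assume

$$r\le\frac1{100n},\qquad \zeta\le\eta\le r,\qquad \sqrt\sigma\le\zeta/6,\qquad h_0\le h\le1/k .$$

### B.1 Correcting the Denoiser

The first lemma is a version of the small-noise expansion of Li et al. with explicit dependence on the dimension.

**Lemma B.1.** Let $R=\sigma^{-1/10}$. For all $z\in\mathcal M$ and $|w|\le R/4$,

$$|D^*(z+\sigma w)-z-\sigma P_zw|\le\sigma^{3/2}.$$

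*Proof.* By (2), $R$ is at least a large constant times $d+L$. Write points of $\mathcal M$ as $z+\sigma a$, and let $\ell=\exp(\langle w,a\rangle-|a|^2/2)$. Then

$$D^*(z+\sigma w)=z+\sigma\,\frac{\int a\,\ell\,d\mu}{\int\ell\,d\mu}.$$

We divide both integrals by $I_0=f(z)\,\sigma^n(2\pi)^{n/2}e^{|P_zw|^2/2}/\mathrm{vol}(\mathcal M)$.

First consider the points $\Phi_z(\sigma u)$ with $|u|\le R$. There $a=u+b$, where $b$ is normal at $z$ and $|b|\le\sigma R^2/2$. Hence

$$\ell=e^{\langle P_zw,u\rangle-|u|^2/2}\,(1+O(\sigma R^3)).$$

The density ratio $f/f(z)$ is $1+O(L\sigma R)$, and the Jacobian of $\Phi_z$ is $1+O(n\sigma^2R^2)$. So on this region, $\ell\,d\mu/I_0$ equals $1+O(\sigma R^3)$ times the Gaussian law $\mathcal N(P_zw,I_n)$ in the variable $u$. The integral of $1+|u|$ over $|u|>R$ under that Gaussian is at most $e^{-R}$.

All other points of $\mathcal M$ have $|a|>R$, and therefore $\ell\le e^{-|a|^2/4}$. Lemma A.1(3) and $V_1\le(2\pi)^{n/2}$ give $\mu(|a|\le j)\le2L^2(3j)^dI_0$ for $j\ge1$. These points thus contribute at most

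$$\sum_{j>R}2L^2(1+j)(3j)^de^{-(j-1)^2/4}\le e^{-R}$$

to $\int(1+|a|)\ell\,d\mu/I_0$.

Since $e^{-R}\le\sigma$, the normalized denominator is $1+O(\sigma R^3)$ and the normalized numerator is $P_zw+O(\sigma R^4)$. Their ratio is $P_zw+O(\sigma^{3/5})$, with an absolute implied constant. The claim follows for small $c$. ∎

Let $\mathcal E=\{|s-s^*|>\zeta/(6\sigma)\}$, so that $|D-D^*|\le\zeta\sigma/6$ outside $\mathcal E$. Call $z\in\mathcal M$ *bad* if $\mathbb P(z+\sigma Z\in\mathcal E)>10^{-3}$, and *good* otherwise. By Markov's inequality and $\nu\le L\mu$, the set $\mathcal B$ of bad points satisfies

$$\nu(\mathcal B)\le10^3Lq.\tag{4}$$

**Lemma B.2.** If $z$ is good and $|y-z|\le\sigma$, then with probability at least $1-\sigma^3$,

$$|\widehat D(y)-z-P_z(y-z)|\le\zeta\sigma.\tag{5}$$

*Proof.* The likelihood ratio of $\mathcal N(y,\sigma^2I)$ with respect to $\mathcal N(z,\sigma^2I)$ has second moment at most $e$. By Cauchy–Schwarz, $\mathbb P(y+\sigma Z\in\mathcal E)\le(10^{-3}e)^{1/2}<0.06$. So with probability at least $3/4$, both points $y\pm\sigma Z_i$ avoid $\mathcal E$ and $|Z_i|\le10\sqrt d$.

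On this event Lemma B.1 applies to both points, and the terms $\pm\sigma P_zZ_i$ cancel. The $i$th average is then within $\zeta\sigma/6+\sigma^{3/2}\le\zeta\sigma/3$ of $z+P_z(y-z)$.

By Hoeffding's inequality, more than half of the averages have this property, except with probability $e^{-m/8}\le\sigma^3$. In that case each of them passes the selection rule. Moreover, any point that passes is within $2\zeta\sigma/3$ of one of them, which gives (5). ∎

We call an evaluation of $\widehat D$ *accurate at $z$* if (5) holds.

### B.2 Tracing One Curve

Let $x\in\mathcal M$ and $|\hat x-x|\le5r\sigma$. All $d+1$ arguments of $\widehat D$ in Step 2 are within $\sigma$ of $x$. If these evaluations are accurate at $x$, then each column of $W-P_x$ has norm at most $4\zeta$. The $(n+1)$st singular value of $W$ is at most $\|W-P_x\|$, so

$$\|\Pi-P_x\|=\|(I-\Pi)P_x\|\le2\|W-P_x\|\le\eta.\tag{6}$$

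Let $\mathcal T$ be the set of times at which (1) is applied. It is deterministic, and $|\mathcal T|\le k\log_2(h/h_0)+1/h\le C\sigma^{-1/k}$.

**Lemma B.3.** Suppose $|\hat x-x|\le5r\sigma$ and (6) holds. For each $v\in\operatorname{im}\Pi$ with $|v|\le r$ and each $t\in[0,1]$, there is a unique $\gamma(t)\in\mathcal M(x,3r)$ with $\Pi(\gamma(t)-\hat x)=tv$. It has the following properties.

1. Let $t\in\mathcal T$, and suppose that the evaluation at each earlier time $t'\in\mathcal T$ was accurate at $\gamma(t')$. Then $|\tilde y(t)-\gamma(t)|\le\sigma$. If the evaluation at time $t$ is also accurate, then $|y(t)-\gamma(t)|\le5r\sigma$.
2. Let $v$ be uniform in the ball of radius $r$, let $t\in\mathcal T$, and put $\tau=(1+1/n)^2tr$. Then $\gamma(t)\in\mathcal M(x,\tau)$, and its density with respect to $\mathrm{vol}$ is at most $e^2/V_\tau$.

*Proof.* Apply Lemma A.2 to $G(u)=\Pi(\Phi_x(u)-x)$ on $|u|<1/10$. Its derivative is within $r+1/10$ of an isometry, so $G$ is injective. We may define

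$$\gamma(t)=\Phi_x\bigl(G^{-1}(tv+\Pi(\hat x-x))\bigr).$$

The argument of $\Phi_x$ has norm at most $5r/2$, so $\gamma(t)\in\mathcal M(x,3r)$. The chain rule gives $|\gamma^{(k)}|\le C_0r^k$, with $C_0$ independent of $c_1$.

For $y\in\mathcal M(x,3r)$, Lemma A.1(1) and (6) give

$$\|\Pi-P_y\|\le4r,\qquad |(I-\Pi)(y-x)|\le4r|y-x|.\tag{7}$$

In particular $|y-x|\le(1+1/n)|\Pi(y-x)|$, and so

$$|\gamma(t)-x|\le(1+1/n)(tr+5r\sigma).\tag{8}$$

*Part 1.* At the initial times we have $tr\le(k-1)\sigma$, so $|\gamma(t)-x|\le2k\sigma$. By (7),

$$|y(t)-\gamma(t)|=|(I-\Pi)(\gamma(t)-\hat x)|\le8kr\sigma+5r\sigma\le11kr\sigma .$$

Suppose inductively that all earlier values have error at most $11kr\sigma$. The $k$th finite difference of $\gamma$ with spacing $g\le h$ has norm at most $C_0r^kg^k\le C_0r\sigma$. Hence, for small $c_1$,

$$|\tilde y(t)-\gamma(t)|\le(2^k\cdot11k+C_0)\,r\sigma\le\sigma .$$

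By (1) and the definition of $\gamma$,

$$y(t)-\gamma(t)=(I-\Pi)\bigl(\widehat D(\tilde y(t))-\gamma(t)\bigr).$$

If the evaluation is accurate, (5) and (7) bound the norm of this vector by $4r\sigma+\zeta\sigma\le5r\sigma$. This closes the induction.

*Part 2.* For $t\in\mathcal T$ we have $tr\ge h_0r\ge\sigma/2$. So (8) gives $|\gamma(t)-x|\le(1+1/n)(1+10r)tr\le\tau$.

Let $J_\Pi(y)\le1$ be the product of the singular values of $\Pi|_{T_y\mathcal M}$. By change of variables, $\gamma(t)$ has density

$$J_\Pi(y)/V_{tr}\quad\text{on}\quad\{y\in\mathcal M(x,3r):|\Pi(y-\hat x)|\le tr\}.\tag{9}$$

Finally, $V_\tau\le e^2V_{tr}$. ∎

Part 2 holds for every admissible $\hat x$ and $\Pi$. Errors in the score can influence both, but cannot use that influence to steer the probes into $\mathcal B$.

### B.3 An Ideal Chain on the Manifold

Let $J(x,y)$ be the product of the cosines of the principal angles between $T_x\mathcal M$ and $T_y\mathcal M$. It is symmetric in $x$ and $y$, and it equals the Jacobian at $y$ of $P_x$ restricted to $\mathcal M$. For $|x-y|\le r$ we have $1/2\le J(x,y)\le1$. Define

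$$\mathrm{acc}(x)=\frac1{V_r}\int_{\mathcal M(x,r)}J(x,y)\,\mathrm{vol}(dy),$$

$$\mathsf K(x,dy)=\frac{J(x,y)\mathbf 1_{|x-y|\le r}}{2V_r}\,\mathrm{vol}(dy)+\Bigl(1-\frac{\mathrm{acc}(x)}2\Bigr)\delta_x(dy).$$

The quantity $V_r\,\mathrm{acc}(x)$ is the Lebesgue measure of $\Phi_x^{-1}(\mathcal M(x,r))$, so $1/2\le\mathrm{acc}(x)\le1$. Thus $\mathsf K$ is a lazy Markov kernel, reversible with respect to $\nu$.

**Lemma B.4.** For every $x\in\mathcal M$, $\mathrm{TV}(\mathsf K^T(x,\cdot),\nu)\le\delta/4$.

*Proof.* We first bound the spectral gap. For bounded measurable $\phi$, put

$$e_\phi(x)=\frac1{V_r}\int_{\mathcal M(x,r)}(\phi(y)-\phi(x))^2\,\mathrm{vol}(dy).$$

The Dirichlet form of $\mathsf K$ at $\phi$ is at least $\frac18\int e_\phi\,d\nu$. Define

$$\chi(x,y)=\min\{1,2n(1-|x-y|/r)_+\},\quad w(x)=\int\chi(x,y)\,\mathrm{vol}(dy),\quad \bar\phi(x)=\frac{\int\chi(x,y)\phi(y)\,\mathrm{vol}(dy)}{w(x)}.$$

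Lemma A.1(2) gives $w\ge\frac12(1-\frac1{2n})^nV_r\ge V_r/4$. By Jensen's inequality, $|\bar\phi-\phi|^2\le4e_\phi$. The function $\bar\phi$ is Lipschitz, and almost everywhere

$$|\nabla_{\mathcal M}\bar\phi(x)|=\frac1{w(x)}\Bigl|\int\nabla_x\chi(x,y)\,(\phi(y)-\bar\phi(x))\,\mathrm{vol}(dy)\Bigr|\le\frac{8n}r(\sqrt2+4)\sqrt{e_\phi(x)} .$$

Applying the Poincaré inequality to $\bar\phi$ gives

$$\operatorname{Var}_\nu\phi\le2\operatorname{Var}_\nu\bar\phi+8\int e_\phi\,d\nu\le\frac{Cn^2}{\lambda r^2}\int e_\phi\,d\nu .$$

So the spectral gap of $\mathsf K$ is at least $c'\lambda/n^4$, with $c'$ depending only on $c_1$.

Next, apply the Poincaré inequality to the coordinate functions and sum. This gives $\mathbb E_\nu|X-\mathbb E_\nu X|^2\le n/\lambda$. Half of the volume therefore lies in a ball of radius $\sqrt{2n/\lambda}$, and Lemma A.1(3) yields

$$H:=2\,\mathrm{vol}(\mathcal M)/V_r\le8\bigl(3\sqrt{2n/\lambda}/r\bigr)^d .$$

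The chain moves with probability at least $1/4$ at each step. Conditional on the time of its first move, its law just after that move has density at most $H$ with respect to $\nu$. Since $\mathsf K$ is lazy,

$$\mathrm{TV}(\mathsf K^T(x,\cdot),\nu)\le(3/4)^{\lfloor T/2\rfloor}+\sqrt H\,e^{-c'\lambda T/(2n^4)}.$$

This is at most $\delta/4$ for large $C_1$. ∎

### B.4 Proofs of Theorem 5.1 and Theorem 3.1(1)

Let $\hat x_j$ be the state of the walk after $j$ iterations. As long as the iterations succeed, we define points $x_j\in\mathcal M$ with $|\hat x_j-x_j|\le5r\sigma$, starting from $x_0=X_0$.

An iteration from $(x_j,\hat x_j)$ *succeeds* if it is skipped, or if both of the following hold:

- $x_j$ is good, and the evaluations in Step 2 are accurate at $x_j$;
- for every $t\in\mathcal T$, $\gamma(t)$ is good and the evaluation at time $t$ is accurate at $\gamma(t)$.

After a successful iteration, set $x_{j+1}=\gamma(1)$ if the walk moved and $x_{j+1}=x_j$ otherwise. Lemma B.3(1) preserves the bound on $|\hat x_j-x_j|$.

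**Step 1: comparison with the ideal chain.** Put $\epsilon=2n\eta+4n\sigma/r$. By (2), $\epsilon T\le\delta/2$. We claim that, conditional on any successful past with $x_j=x$,

$$\mathbb P(\text{the next iteration succeeds and }x_{j+1}\in\cdot\,)\le(1+\epsilon)\,\mathsf K(x,\cdot).\tag{10}$$

Condition on not skipping and on a projector $\Pi$ that satisfies (6). The singular values of $\Pi|_{T_y\mathcal M}$ and $P_x|_{T_y\mathcal M}$ lie in $[0,1]$ and differ by at most $\eta$. Hence $|J_\Pi(y)-J(x,y)|\le n\eta$.

On success, $|y(1)-\hat x_j|$ and $|\gamma(1)-x|$ differ by at most $10r\sigma\le\sigma$. So acceptance implies $|\gamma(1)-x|\le r$, and $|\gamma(1)-x|\le r-2\sigma$ implies acceptance.

By (9), successful accepted moves have density at most $(1+2n\eta)J(x,y)/V_r$ on $\mathcal M(x,r)$. This proves (10) for the part that moves.

For rejections, note that $\mathcal M(x,r-2\sigma)$ lies in the set in (9) with $t=1$. Along each ray from the origin in $T_x\mathcal M$, the function $|\Phi_x(u)-x|$ has derivative at least $1/2$ for $|u|\le r$. The set $\{u:r-2\sigma<|\Phi_x(u)-x|\le r\}$ therefore meets each ray in an interval of length at most $4\sigma$, and has measure at most $4n\sigma V_r/r$. A successful rejection thus has probability at most

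$$1-\frac1{V_r}\int_{\mathcal M(x,r-2\sigma)}J_\Pi\,d\mathrm{vol}\le1-\mathrm{acc}(x)+\frac{4n\sigma}r+2n\eta .$$

Including skips, the successful holding probability is at most $1-\mathrm{acc}(x)/2+\epsilon/2$. Since $1-\mathrm{acc}(x)/2\ge1/2$, this proves (10).

Let $\mathsf m_j(X_0,\cdot)$ be the conditional law of $x_j$, restricted to the event that the first $j$ iterations succeed. Iterating (10), and using $\mu\le L\nu$ and $\nu\mathsf K=\nu$, we obtain for $j\le T$

$$\mathsf m_j(X_0,\cdot)\le(1+\epsilon)^j\,\mathsf K^j(X_0,\cdot),\qquad \mathbb E\,\mathsf m_j(X_0,\cdot)\le2L\nu.\tag{11}$$

**Step 2: the probability of failure.** The first failure can occur at a given iteration in three ways.

- *The point $x_j$ is bad.* By (11), this has probability at most $2L\nu(\mathcal B)$.
- *Step 2 of the walk is accurate, but some $\gamma(t)$ is bad.* For each $t\in\mathcal T$, Lemma B.3(2), (11), Fubini's theorem and Lemma A.1(2) bound the probability by
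$$\frac{2Le^2}{V_\tau}\int\mathrm{vol}(\mathcal B\cap B(x,\tau))\,\nu(dx)=\frac{2Le^2}{V_\tau}\int_{\mathcal B}\mathrm{vol}\,\mathcal M(y,\tau)\,\nu(dy)\le4e^2L\,\nu(\mathcal B).$$
- *The first inaccurate evaluation occurs at a good point.* By Section B.2, its argument is within $\sigma$ of that point. Its Gaussians are fresh, so Lemma B.2 bounds the probability by $(d+1+|\mathcal T|)\sigma^3$.

Let $\mathsf f(X_0)$ be the conditional probability that some iteration fails. Summing over the iterations and using (4) and (2),

$$\mathbb E\,\mathsf f(X_0)\le CT\sigma^{-1/k}(L^2q+d\sigma^3)\le CL^2T\sigma^{-1/k}q+\delta/8.\tag{12}$$

**Step 3: conclusion.** On failure, set $x_T=X_0$. Given $X_0$, the law of $x_T$ and the measure $\mathsf K^T(X_0,\cdot)$ both dominate $(1+\epsilon)^{-T}\mathsf m_T(X_0,\cdot)$. This last measure has mass at least $1-\mathsf f(X_0)-\epsilon T$. So the two laws are within $\mathsf f(X_0)+\delta/2$ in total variation.

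On success, $|\hat x_T-x_T|\le\sigma$. Together with Lemma B.4, this gives

$$\Delta_\sigma(\hat\nu,\nu)\le2\,\mathsf f(X_0)+3\delta/4 .$$

Now (12) proves the first inequality in (3). The second follows from Markov's inequality $q\le(6\sigma E_p(\sigma)/\zeta)^p$ and the identity $p-1/k=p\beta_*$. Each iteration makes at most $2m(d+1+|\mathcal T|)$ score evaluations. This proves Theorem 5.1. ∎

For Theorem 3.1(1), run the walk with accuracy $\delta/2$. Choose $\sigma$ to satisfy (2) and

$$CL^2T\bigl(6A\sigma^{\beta_*-\beta}/\zeta\bigr)^p\le\delta/2 .$$

Since $\beta<\beta_*$, we can take $1/\sigma$ polynomial in the stated parameters. Condition (2) also gives $\sigma\le\delta$. ∎

### B.5 Proofs for Section 4

**Proof of Proposition 4.1.** Let $u_\sigma$ be the density of the uniform law on $B$ convolved with $\mathcal N(0,\sigma^2I)$. Set

$$w=\exp(-\sigma^{-\alpha/2}),\qquad g_\sigma=p_\sigma+wu_\sigma,\qquad s=\nabla\log g_\sigma .$$

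By Tweedie's formula, $|s-s^*|\le\sigma^{-2}\operatorname{diam}(B)\,wu_\sigma/g_\sigma$. Also,

$$\int(wu_\sigma/g_\sigma)^p\,p_\sigma\le\int wu_\sigma\,p_\sigma/g_\sigma\le w .$$

Hence $E_p(\sigma)\le\sigma^{-2}\operatorname{diam}(B)\,w^{1/p}$, which is superpolynomially small.

The stationary density is proportional to $g_\sigma^{\sigma^\alpha}$. We have

$$g_\sigma(y)\le2(2\pi\sigma^2)^{-d/2}e^{-\operatorname{dist}(y,B)^2/(2\sigma^2)} .$$

In the interior of $B$, we also have $g_\sigma\ge wu_\sigma$, where $u_\sigma$ has a positive limit and $w^{\sigma^\alpha}\to1$. Therefore $g_\sigma^{\sigma^\alpha}\to\mathbf 1_B$ almost everywhere. For small $\sigma$, these functions are dominated by $2e^{-\operatorname{dist}(y,B)^2/2}$, so the convergence holds in $L^1$. ∎

The two lower bounds share a construction. For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, let

$$F(\theta)=R\,(\cos\theta_i,\sin\theta_i)_{i\le n}\in\mathbb R^{2n},$$

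where the radius $R$ is chosen below. The signs of the numbers $\sin\theta_i$ divide the torus into $2^n$ cells. Write $\omega(\theta)$ for the cell containing $\theta$. For a vector $\xi$ with one entry $\xi_\omega\in[-1,1]$ for each cell, define

$$\rho(\theta)=\Bigl(1+\frac1{n^2}\sum_{i=1}^n\frac1{\sin^2\theta_i}\Bigr)^{-1/2},\qquad b_\xi(\theta)=\xi_{\omega(\theta)}\,\rho(\theta)^k .$$

Both functions are set to zero on the walls between cells.

**Lemma B.5.**

1. The function $b_\xi$ is $C^{k-1,1}$, and $\|\nabla^jb_\xi\|\le Cn^j$ for $j\le k$.
2. For uniform $\theta$, $\mathbb P(\rho\le t)\le3t$.
3. Let $a\ge1$ and $R\ge C_2an$, with $C_2$ a large constant. Then $\mathcal M_\xi=\{(F(\theta),ab_\xi(\theta))\}$ satisfies Assumption 2.1 with $\lambda=1/(4R^2)$, and $ab_\xi(\theta)$ is a $1$-Lipschitz function of $F(\theta)$.

*Proof.* (1) Inside a cell, $1/|\sin\theta_i|\le n/\rho$. The $j$th derivative of $1/\sin^2$ is bounded by $C/|\sin|^{2+j}$. Hence $\|\nabla^j\rho^{-2}\|\le C\rho^{-2}(n/\rho)^j$. The chain rule, applied to $\rho^k=(\rho^{-2})^{-k/2}$, then gives

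$$\|\nabla^j\rho^k\|\le Cn^j\rho^{k-j}.$$

Derivatives of order below $k$ tend to zero at the walls, and those of order $k$ are bounded. The pieces therefore join to form a $C^{k-1,1}$ function.

(2) We may assume $t\le1/3$. Put $u=t^{-2}-1$. The variable $|\sin\theta_i|$ stochastically dominates a uniform variable $U$ on $[0,1]$, and $\mathbb E\min\{1,x^2/U^2\}\le2x$ for $x\ge0$. So

$$\mathbb P(\rho\le t)\le\sum_{i=1}^n\mathbb E\min\Bigl\{1,\frac1{n^2u\sin^2\theta_i}\Bigr\}\le\frac2{\sqrt u}\le3t .$$

(3) Use the parametrization $\Gamma(u)=(F(u/R),ab_\xi(u/R))$. Its first component is a local isometry. By part 1, there is $b=C/C_2$ such that the second component has gradient at most $b$, and $\|\nabla^j\Gamma\|\le b$ for $2\le j\le k$. Distances on the flat torus are at most $\pi/2$ times the corresponding chord lengths. This gives the Lipschitz claim.

Fix $x=\Gamma(u_0)$. On $|u|<2$, the map $G(u)=P_x(\Gamma(u_0+u)-x)$ has derivative within $3b$ of an isometry. By Lemma A.2, the map

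$$\varphi_x(v)=(I-P_x)\bigl(\Gamma(u_0+G^{-1}(v))-x\bigr)$$

is defined on the unit ball. Its derivatives of orders $2,\dots,k$ are at most $Cb\le1$. Any point of $\mathcal M_\xi$ at distance less than $1$ from $x$ equals $\Gamma(u_0+u)$ with $|u|\le\pi/2$ and $|G(u)|<1$. It therefore lies on this graph.

Finally, the flat torus has spectral gap $1/R^2$. In the coordinates $u$, the metric of $\mathcal M_\xi$ lies between $I$ and $2I$, and its volume density lies in $[1,\sqrt2]$. So its spectral gap is at least $1/(4R^2)$. ∎

**Proof of Theorem 4.3.** Let $\xi$ range over the sign vectors, and take $R=C_2an$, with $a$ chosen below.

Under $\nu_\xi$, the coordinate $\theta$ has density proportional to $(1+a^2|\nabla\rho^k|^2/R^2)^{1/2}$. This law does not depend on $\xi$, and it is at most twice the uniform law. It is invariant under the reflections $\theta_i\mapsto-\theta_i$, so each cell has mass $2^{-n}$. By Lemma B.5(2), the height $H=a\rho^k$ satisfies

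$$\mathbb P(H\le t)\le6(t/a)^{1/k}.\tag{13}$$

We also need a separation property. Let $x\in\mathcal M_\xi$ and $x'\in\mathcal M_{-\xi}$ have coordinates $\theta,\theta'$ and heights $H,H'$. Then

$$2H\le a|b_\xi(\theta)+b_\xi(\theta')|+a|b_\xi(\theta)-b_\xi(\theta')|.$$

The first term is the distance between the last coordinates of $x$ and $x'$. The second is at most $|F(\theta)-F(\theta')|$. By symmetry,

$$\max(H,H')\le|x-x'|.\tag{14}$$

*The common score.* The mixture $\frac12(\nu_\xi+\nu_{-\xi})$ is the law of $(F(\theta),\pm H)$ with an independent fair sign. It does not depend on $\xi$. Let $s(\cdot,\sigma)$ be its exact smoothed score.

Fix $\xi$. Draw a fair sign $\iota$, then $X\sim\nu_{\iota\xi}$, and set $Y=X+\sigma Z$. Let $(\iota',X',Z')$ be a conditionally independent copy of $(\iota,X,Z)$ given $Y$. Write $s^*_\xi$ for the smoothed score of $\nu_\xi$. Tweedie's formula gives

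$$\sigma\bigl(s(Y)-s^*_{\iota\xi}(Y)\bigr)=\mathbb E[Z-Z'\mid Y,\iota]=\mathbb E[(Z-Z')\mathbf 1_{\iota'\ne\iota}\mid Y,\iota].$$

The second equality holds because $Z$ and $Z'$ have the same conditional law on the event $\iota'=\iota$.

When $\iota'\ne\iota$, (14) gives $\max(H,H')\le\sigma|Z-Z'|\le2\sigma\max(|Z|,|Z'|)$. Therefore

$$|Z-Z'|^p\mathbf 1_{\iota'\ne\iota}\le2^p\bigl(|Z|^p\mathbf 1_{H\le2\sigma|Z|}+|Z'|^p\mathbf 1_{H'\le2\sigma|Z'|}\bigr).$$

The pairs $(H,Z)$ and $(H',Z')$ have the same law, and $H$ is independent of $Z$. By Jensen's inequality and (13),

$$\tfrac12\sigma^pE_p(\sigma)^p\le6\cdot2^{p+1}(2\sigma/a)^{1/k}\,\mathbb E|Z|^{p+1/k}.$$

Thus $E_p(\sigma)\le Cd\,a^{-1/(pk)}\sigma^{-\beta_*}$ for all $\sigma>0$. The choice

$$a=\max\{3\cdot60^k,\ (Cd/A)^{pk}\}$$

gives the stated bounds on the error and on $\lambda$.

*The unseen cells.* For a cell $\omega$ and a sign $e$, let

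$$Q_{\omega,e}=\{(F(\theta),e\,a\rho(\theta)^k):\theta\in\omega,\ \rho(\theta)\ge1/60\},$$

and let $Q^+_{\omega,e}$ be its closed unit neighborhood. By (13) and symmetry, $\nu_\xi(Q_{\omega,\xi_\omega})\ge0.9\cdot2^{-n}$.

Points of these sets have height at least $3$. Any two distinct sets among them lie on $\mathcal M_{\xi'}$ and $\mathcal M_{-\xi'}$, respectively, for some $\xi'$. By (14), the sets $Q^+_{\omega,e}$ are therefore disjoint. Also by (14), $Q^+_{\omega,-\xi_\omega}$ is at distance at least $2$ from $\mathcal M_\xi$.

Let $\mathcal I$ be the set of cells that contain no sample. The definition of $\Delta_1$ gives

$$\Delta_1(\hat\nu,\nu_\xi)\ge\sum_{\omega\in\mathcal I}\bigl(0.9\cdot2^{-n}-\hat\nu(Q^+_{\omega,\xi_\omega})\bigr),\qquad \Delta_1(\hat\nu,\nu_\xi)\ge\sum_{\omega\in\mathcal I}\hat\nu(Q^+_{\omega,-\xi_\omega}).$$

Draw $\xi$ uniformly. The field $s$ and the law of $\theta$ do not depend on $\xi$. So, given the samples, the signs $\xi_\omega$ with $\omega\in\mathcal I$ remain fair. Add the two inequalities and take expectations. The terms involving $\hat\nu$ cancel, leaving

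$$2\,\mathbb E\Delta_1(\hat\nu,\nu_\xi)\ge0.9\cdot2^{-n}\,\mathbb E|\mathcal I|=0.9\,(1-2^{-n})^N .\qquad∎$$

For $N\le2^{n-1}$ we have $(1-2^{-n})^N\ge1/2$. This proves Theorem 3.1(2).

**Remark B.6.** The same proof works with $\rho^{k'}$ in place of $\rho^k$, for any real $k'\in(k,k+1]$. The manifolds are then $C^k$, and the error exponent is $1-1/(pk')$. So for every $\beta>\beta_*$, the lower bound holds for $C^k$ manifolds as well.

**Proof of Theorem 4.2.** Let $\mathcal M$ be the image of $F$, with $R=C_3n^2/A$ for a large constant $C_3$. Lemma B.5(3) with $\xi=0$ verifies Assumption 2.1.

For sign vectors $\xi$, let $\mu_\xi$ have density $f_\xi=1+\frac12b_\xi\cos\theta_1$ with respect to $\nu$. The reflection $\theta_1\mapsto\pi-\theta_1$ shows that every cell has mass $2^{-n}$. By Lemma B.5(1), all functions $b_{\xi'}\cos\theta_1$ with $|\xi'_\omega|\le1$ are $\ell$-Lipschitz on $\mathcal M$, where $\ell\le Cn/R\le1$. So Assumption 2.2 holds with $L=2$.

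Let $s$ be the exact smoothed score of $\nu$. With conditional expectations taken under $X\sim\nu$ and $Y=X+\sigma Z$,

$$|s^*(Y)-s(Y)|=\frac{|\operatorname{Cov}(X,f_\xi(X)\mid Y)|}{\sigma^2\,\mathbb E[f_\xi(X)\mid Y]}\le\frac{2\ell}{\sigma^2}\operatorname{tr}\operatorname{Cov}(X\mid Y)\le2\ell\,\mathbb E[|Z|^2\mid Y].$$

Since $\mu_\xi\le2\nu$, it follows that $E_p(\sigma)\le C\ell d\le A$.

Draw $\xi$ uniformly, and let $\mathcal I$ be the set of unseen cells. Let $g$ equal $b_\xi\cos\theta_1$ on the cells in $\mathcal I$, and zero elsewhere. Extend $g$ to an $\ell$-Lipschitz function from $\mathbb R^d$ to $[-1,1]$, choosing the extensions so that $-g$ receives the opposite extension.

Given the samples, the unseen signs are independent and fair. Hence $\mathbb E\int g\,d\hat\mu=0$. On the other hand,

$$\mathbb E\int g\,d\mu_\xi=\tfrac12(1-2^{-n})^N\int\rho^{2k}\cos^2\theta_1\,d\nu\ge c_0>0 .$$

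Here $c_0$ depends only on $k$, because $\mathbb P(\rho\ge1/12)\ge3/4$ and $\mathbb P(|\cos\theta_1|\ge1/2)=2/3$.

The two integrals of $g$ differ by at most $\ell+2\Delta_1(\hat\mu,\mu_\xi)$. For large $C_3$ we have $\ell\le c_0/2$, and so $\mathbb E\Delta_1(\hat\mu,\mu_\xi)\ge c_0/4$. This proves Theorem 4.2 and Theorem 3.1(3). ∎

### B.6 Proofs for Section 6

**Proof of Corollary 6.1.** Let $Y=X+\sigma Z$ with $X\sim\mu$, and put $x=\mathrm P_{\mathcal M}(Y)$. Then $|Y-x|\le\sigma|Z|$, $|x-X|\le2\sigma|Z|$ and $P_x(Y-x)=0$. By Lemma A.1(1),

$$|x-X-\sigma P_XZ|\le|(I-P_X)(x-X)|+|(P_X-P_x)(Y-x)|\le6\sigma^2|Z|^2 .$$

Let $R=\sigma^{-1/10}$. On the event $|Z|\le R/4$, Lemma B.1 now gives $|D^*(Y)-x|\le2\sigma^{3/2}$. The complementary event has probability at most $e^{-R}$, and $\|D^*(Y)-x\|_{L^4}\le C\sigma\sqrt d$. By Cauchy–Schwarz, $\mathbb E|D^*(Y)-x|^2\le C\sigma^3$.

Since $\mu\le L\nu$, a field $s_0$ that represents the geometry therefore satisfies

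$$\sigma^2\|s_0-s^*\|^2_{L^2(\mu_\sigma)}\le CL\sigma .$$

Up to a term independent of $s$, the loss on one sample is $|\sigma s(Y)|^2+2\langle\sigma s(Y),Z\rangle$. Its mean is $\sigma^2\|s-s^*\|^2_{L^2(\mu_\sigma)}$ plus a constant, and its sub-Gaussian norm is at most $CS^2$. The expected maximal deviation of its empirical mean over $\mathcal F$ is therefore at most

$$CS^2\sqrt{\log(2|\mathcal F|)/N}\le C\sigma .$$

Hence $\mathbb E\,\sigma^2\|\hat s-s^*\|^2_{L^2(\mu_\sigma)}\le CL\sigma$.

Apply (3) with $p=2$, conditionally on the training data, and take expectations. The last term is at most $CL^3T\zeta^{-2}\sigma^{1/2}\le\delta$. ∎

**Proof of Corollary 6.2.** Condition on $X_0$. Couple the $K$ outputs with independent samples from $\nu$, using a nearly optimal coupling for $\Delta_\sigma$ in each trial. Use the same uniform variable for the two acceptance tests in each trial.

The probability that a trial has points more than $\sigma$ apart, or two different decisions, is then at most $\Delta_\sigma(\hat\nu,\nu)+G\sigma$, up to an arbitrarily small amount. Exact rejection sampling returns a sample from $\pi$, and it needs more than $K$ trials with probability at most $e^{-K\mathcal Z}$. A union bound and an expectation over $X_0$ finish the proof. ∎
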